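\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\HH}{\mathbb H}
\newcommand{\E}{\mathsf E}
\newcommand{\PP}{\mathbb P}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cG}{\mathcal G}

\begin{document}
\title{A Gibbs law for coupled quadratic integrate-and-fire neurons under common noise,\\ and the effect of noise correlation on their firing rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study an infinite network of quadratic integrate-and-fire neurons with instantaneous global coupling and Lorentzian excitabilities of half-width $\Delta$. The network receives Gaussian white noise of intensity $D$, of which a fraction $c$ is shared. No closure approximation is used. For $c=1$ we prove that the macroscopic dynamics is a thermal equilibrium at every coupling and noise intensity: the stationary density is an explicit Gibbs law, the firing rate is reversible in time, and a fluctuation--dissipation relation holds. We deduce that, at every $D$, replacing independent by fully shared noise lowers the mean rate of an excitatory network whenever the original rate is at least $r_c=\pi^{-1}(3\Delta^2/4)^{1/4}$. This threshold is sharp. For all $0<c\le1$ and $D\to0$, we prove that the same energy governs the stationary large deviations. This gives explicit Arrhenius exponents for the lifetimes of the high- and low-activity states, and an explicit coexistence curve. Away from that curve and its endpoint, we obtain the dependence of the mean rate on $c$ to first order in $D$. In excitatory networks with weak noise, correlation inhibits spiking above $r_c$ and enhances it below.
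\end{abstract}

\maketitle

\section{Introduction}
Independent fluctuations average out in a large population, whereas shared fluctuations survive. A shared input can synchronize oscillators that do not interact \cite{teramae}, and it makes the macroscopic state of an interacting population a random process. Neurons receive both kinds of input, because their presynaptic partners partly overlap \cite{doiron}. It is therefore natural to ask what changes in a recurrent network when each neuron receives the same amount of noise but the shared fraction $c$ is varied.

For quadratic integrate-and-fire (QIF) neurons, the Ott--Antonsen reduction \cite{oa} leads to the exact firing-rate equations of Montbri\'o, Paz\'o and Roxin \cite{mpr}. With added noise, these equations serve as the nodes of whole-brain models \cite{rabuffo}. Independent Gaussian noise destroys the reduction and is usually treated by truncating a cumulant hierarchy \cite{tyulkina,goldobin}. Wang and Zheng \cite{wz} applied such a truncation to partially correlated noise and solved the resulting Fokker--Planck equation numerically. They observed that correlation can lower the mean rate, which they called correlated-noise-inhibited spiking, and that the network switches between high and low activity. Their work leaves open when the inhibition occurs, which state the network prefers, and how long each state lasts.

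The closest exact result comes from disordered wires. Fyodorov \cite{fyodorov} recently found the stationary density of the Riccati variable of a white-noise Schr\"odinger operator at complex energy, together with its gradient structure and a contraction identity. In neuronal language, his one-channel formula is the uncoupled case $J=0$ of Theorem~\ref{th:gibbs}(a) below. Without coupling, however, the mean rate does not depend on $c$ and there is no bistability. For coupled phase oscillators under common noise, order-parameter distributions have been obtained after averaging over fast rotations \cite{nagai,pimenova}. Rigorous work on mean-field equations with common noise includes well-posedness for leaky neurons \cite{hambly} and ergodicity for classes of McKean--Vlasov equations \cite{delarue}.

In this paper we work with the untruncated mean-field dynamics, for Lorentzian heterogeneity and instantaneous synapses. We show that (i) for fully shared noise of any intensity, the coupled network is a Langevin system in equilibrium, which yields a sharp threshold for inhibition; and (ii) for weak noise with any correlation $c>0$, the energy of this Langevin system determines the preferred state and the lifetime exponents, and the first-order effect of $c$ on the rate is explicit. Proofs are given in the appendices.

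\section{Model}
The membrane potentials obey
\begin{equation}
dV_k=(V_k^2+\eta_k+Jr)\,dt+dw+d\tilde w_k ,
\label{eq:qif}
\end{equation}
with reset from $+\infty$ to $-\infty$. Here $r(t)$ is the population firing rate and $J\in\mathbb R$. The $\eta_k$ are Lorentzian with center $\bar\eta$ and half-width $\Delta>0$, and any constant current is included in $\bar\eta$. The common noise $w$ and the private noises $\tilde w_k$ are independent Brownian motions with variances $2cDt$ and $2(1-c)Dt$, where $D>0$ and $0\le c\le1$. As in Ref.~\cite{wz}, the model is the infinite network: $r$ is the flux through $V=\infty$ of the voltage distribution conditioned on $w$.

This model has an exact representation in the upper half-plane $\HH$. Put $z=\bar\eta+i\Delta$, $j=J/\pi$ and $x=\pi r$. We apply the residue argument of Refs.~\cite{oa,mpr} at a fixed realization of \emph{both} noises. For a fixed input, $V(t)$ is the boundary value of a holomorphic function of $(V(0),\eta)\in\HH^2$ with values in $\HH$ (see Lemma~\ref{lem:riccati}). Let $V(0)$ be independent of $\eta$ and Lorentzian with pole $m_0\in\HH$. Poisson's formula, applied to $e^{i\xi V(t)}$ for $\xi>0$, shows that $V(t)$ is Lorentzian and that its pole $m_t$ is the value of this function at $(m_0,z)$.

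Let $\E$ denote the average over $m_0$ and $\tilde w$ at fixed $w$. The voltage density is $\pi^{-1}\E\im(V-m_t)^{-1}$, its flux at infinity is $\pi^{-1}\E\im m_t$, and its principal-value mean is $v=\E\re m_t$. The network is therefore described by
\begin{equation}
dm=(m^2+z+jx)\,dt+dw+d\tilde w,\qquad M:=v+ix=\E\,m .
\label{eq:mv}
\end{equation}
Its state is the law $\mu_t$ of $m_t$ given $w$. We allow every $\mu_0$ in the set $\mathcal X$ of laws under which
\[
\Lambda(m)=(1+|m|^2)/\im m
\]
has all moments. The corresponding mixtures of Lorentzians are weakly dense among voltage distributions.

\begin{proposition}\label{pr:erg}
Equation \eqref{eq:mv} has a unique global solution with continuous $x$ for every $\mu_0\in\mathcal X$ and every continuous path $w$. If $c>0$, the process $\mu_t$ has exactly one stationary distribution. From every initial state, $t^{-1}\int_0^t r$ then converges almost surely to the stationary mean $\langle r\rangle_c$.
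\end{proposition}

Below, $\PP$ and $\langle\cdot\rangle$ refer to the stationary state. For $c=0$ there may be several time-independent states, and $r_0$ denotes the rate of any one of them.

The noiseless gain function is $\phi(I)=\pi^{-1}\re\sqrt{I+i\Delta}$. The inverse of $\pi\phi$ is
\[
G(x)=x^2-\frac{\Delta^2}{4x^2},
\]
and the noiseless fixed points solve $G(x)=\bar\eta+jx$. Since $G''$ changes sign once, there are at most three. The gain function is convex at rates below, and concave at rates above,
\begin{equation}
r_c=\frac1\pi\Big(\frac{3\Delta^2}{4}\Big)^{1/4}\approx0.296\sqrt\Delta .
\end{equation}
Three fixed points $r_-<r_s<r_+$ require $J>J_c=8\pi^2r_c/3$, and then $r_-<r_c<r_+$ by Rolle's theorem.

\section{Effects of noise correlation on the stationary activity}
For $c=1$, point masses remain point masses, and Eq.~\eqref{eq:mv} becomes
\begin{equation}
dx=(\Delta+2xv)\,dt,\qquad dv=(v^2+\bar\eta+jx-x^2)\,dt+dw .
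\label{eq:planar}
\end{equation}
Introduce the momentum $p=v+\Delta/(2x)$ and the energy
\begin{equation}
H=\frac{\Delta p^2}{x}+U(x),\qquad
U(x)=\Delta\Big(x+\frac{\bar\eta}{x}+\frac{\Delta^2}{12x^3}-j\ln x\Big).
\label{eq:H}
\end{equation}
Substitution gives $\dot x=2xp$ and $dp=(p^2-G+\bar\eta+jx-2\Delta p/x)\,dt+dw$. Since $U'=\Delta x^{-2}(G-\bar\eta-jx)$, these equations read
\begin{equation}
dx=\frac{x^2}{\Delta}H_p\,dt,\qquad dp=-\frac{x^2}{\Delta}H_x\,dt-H_p\,dt+dw ,
\label{eq:langevin}
\end{equation}
where subscripts denote partial derivatives. This is a Hamiltonian system coupled to a heat bath at temperature $D$. Heterogeneity supplies the friction, and the recurrent feedback only adds a logarithm to the potential.

\begin{theorem}[Equilibrium]\label{th:gibbs}
Let $c=1$, with $\bar\eta,J\in\mathbb R$ and $\Delta,D>0$ arbitrary.

(a) The stationary density of $(x,v)$ is proportional to $x^{-2}e^{-H/D}$. Thus the firing rate has density
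\begin{equation}
\rho(r)\propto r^{\frac{J\Delta}{\pi D}-\frac32}
\exp\Big[-\frac\Delta D\Big(\pi r+\frac{\bar\eta}{\pi r}+\frac{\Delta^2}{12\pi^3r^3}\Big)\Big].
\label{eq:rho}
\end{equation}
Given $r$, the voltage $v$ is Gaussian with mean $-\Delta/(2\pi r)$ and variance $\pi Dr/(2\Delta)$.

(b) The stationary processes $(x_t,p_t)$ and $(x_{-t},-p_{-t})$ have the same law.

(c) If a current $\epsilon s(t)$ with bounded $s$ is applied to the stationary network from time $0$, the derivative of the expected rate at time $t$ with respect to $\epsilon$, at $\epsilon=0$, is
\[
\frac{\Delta}{\pi D}\int_0^tR'(t-u)\,s(u)\,du,\qquad R(t)=\Big\langle\frac{r(t)}{r(0)}\Big\rangle .
\]
\end{theorem}

Shared and independent noise can now be compared without any small parameter.

\begin{theorem}[Inhibition at every noise intensity]\label{th:inh}
Let $D>0$ be arbitrary, and let $r_0\ge r_c$ be the rate of a time-independent state at $c=0$. Then
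\[
\langle r\rangle_1<r_0\ \text{ if }J>0,\qquad \langle r\rangle_1>r_0\ \text{ if }J<0 .
\]
The statement becomes false if $r_c$ is replaced by any smaller number.
\end{theorem}

Inhibition therefore does not require bistability. It can also be large, as two limits of Eq.~\eqref{eq:rho} show. As $\Delta\to0$ with the other parameters fixed,
\begin{equation}
\frac1{\langle r\rangle_1}\longrightarrow\sqrt{\frac\pi D}\int_0^\infty s^{-1/2}e^{-(\bar\eta s+s^3/12)/D}\,ds .
\label{eq:lim1}
\end{equation}
The limit is the mean interspike interval of an isolated neuron \cite{frisch}, whatever the value of $J$. As $J,D\to\infty$ at a fixed ratio, with $\bar\eta$ and $\Delta$ fixed,
\begin{equation}
\frac{\langle r\rangle_1}{J/\pi^2}\longrightarrow\max\Big\{0,\,1-\frac{\pi D}{2\Delta J}\Big\}.
\label{eq:lim2}
\end{equation}
Here $J/\pi^2$ is the asymptotic rate without noise.

For $0<c<1$ the state is infinite-dimensional, but for weak noise the dependence on $c$ is still explicit.

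\begin{theorem}[Dependence on the correlation]\label{th:lin}
Suppose that $U$ has a unique global minimizer $\pi r_*$ and that $U''(\pi r_*)>0$. Put $I_*=\bar\eta+Jr_*$. There are time-independent states at $c=0$ whose rates $r_0$ tend to $r_*$ as $D\to0$. For any such choice, uniformly in $c\in(0,1]$,
\begin{equation}
\langle r\rangle_c=r_0+cD\,\frac{\pi J\,r_*^2\,\phi''(I_*)}{2\Delta\,[1-J\phi'(I_*)]^2}+o(D).
\label{eq:lin}
\end{equation}
\end{theorem}

The coefficient of $cD$ has the sign of $J(r_c-r_*)$. In an excitatory network with weak noise, correlation inhibits spiking above $r_c$ and \emph{enhances} it below $r_c$.

\section{Metastability and state selection}
Suppose that there are three fixed points, and fix thresholds with $r_-<a_-<r_s<a_+<r_+$. Let $\nu$ be the long-run mean number of passages of $r$ from below $a_-$ to above $a_+$ per unit time. Define the lifetimes as the mean times spent on either side of the saddle per cycle,
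\[
\tau_-=\PP(r<r_s)/\nu,\qquad \tau_+=\PP(r>r_s)/\nu .
\]

\begin{theorem}[Energy landscape for partial correlation]\label{th:ldp}
Fix $\bar\eta$, $J$ and $\Delta$. Let $D\to0$, with $c\in(0,1]$ fixed or depending on $D$ in any way.

(a) The stationary law of $M$ satisfies the large deviation principle on $\HH$ with speed $1/(cD)$ and rate function $H-\min H$.

(b) If there are three fixed points, then
\begin{equation}
cD\ln\tau_\pm\longrightarrow U(\pi r_s)-U(\pi r_\pm).
\label{eq:arr}
\end{equation}
\end{theorem}

Any shared fraction of a weak noise thus selects the deeper well of $U$. The wells are equally deep when
\[
\int_{r_-}^{r_+}\big[\phi^{-1}(r)-Jr-\bar\eta\big]\,\frac{dr}{r^2}=0 .
\]
This is Maxwell's equal-area rule, with the inverse rate $1/r$ in the role of the volume.

The rule can be solved. Write $\pi r_\pm=\xi e^{\pm\ell}$ and $k=\Delta^2/(4\xi^4)$. The two fixed-point equations give
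\begin{equation}
J=2\pi\xi(1+k)\cosh\ell,\qquad \bar\eta=-\xi^2(1+k+2k\cosh2\ell).
\label{eq:maxwell}
\end{equation}
It follows that $U(\pi r_+)-U(\pi r_-)=4\Delta\xi\,[\sinh\ell+\frac k3\sinh3\ell-(1+k)\ell\cosh\ell]$. The coexistence curve $\bar\eta=\eta_M(J)$ is therefore Eq.~\eqref{eq:maxwell} with
\[
k=\frac{\ell\cosh\ell-\sinh\ell}{\frac13\sinh3\ell-\ell\cosh\ell},\qquad \xi=\Big(\frac{\Delta^2}{4k}\Big)^{1/4},\qquad \ell>0 .
\]
The difference $U(\pi r_+)-U(\pi r_-)$ has $\bar\eta$-derivative $(\Delta/\pi)(1/r_+-1/r_-)<0$, so high activity is selected for $\bar\eta>\eta_M$. For $J=15$ and $\Delta=1$, the values used in Ref.~\cite{wz}, the noiseless bistable range is approximately $-5.74<\bar\eta<-3.14$, and $\eta_M\approx-3.80$.

Together with Theorem~\ref{th:lin}, this gives the weak-noise diagram of excitatory networks. Consider the curve formed by $\bar\eta=\Delta/\sqrt3-Jr_c$ for $0<J\le J_c$ and by $\bar\eta=\eta_M(J)$ for $J>J_c$. At every point with larger $\bar\eta$, correlation lowers the mean rate to first order in $D$. At every point with smaller $\bar\eta$, it raises the mean rate.

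\section{Conclusions}
One explicit function, the energy \eqref{eq:H}, accounts for both phenomena observed in Ref.~\cite{wz}. With fully shared noise it gives the stationary state at every intensity and a sharp threshold for inhibition. With weak, partially shared noise it gives the selected state and the lifetime exponents of the untruncated network. These formulas also provide exact tests for cumulant closures.

Several questions remain. For $0<c<1$ our formulas are asymptotic in $D$, and we have not proved monotonicity in $c$ at finite noise intensity. We have not computed the prefactors of the lifetimes. Finite networks, synaptic filtering and other distributions of excitability are not covered.

\appendix
\section{A priori bounds and proof of Proposition \ref{pr:erg}}
Write $y=\im m$. Both $|m|$ and $1/y$ are at most $\Lambda(m)$, and $\Lambda$ is convex with compact sublevel sets. In this appendix, constants $C$ depend only on $z$, $j$ and an upper bound for $D$.

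\begin{lemma}\label{lem:riccati}
Let $b$ be real and continuous on $[0,T]$ with $b(0)=0$, and let $K=1+|z|^{1/2}+\sup|b|$. The solution of $dm=(m^2+z)dt+db$ with $m_0\in\HH$ exists on $[0,T]$ and stays in $\HH$. It satisfies
\begin{gather}
\int_0^Ty\,dt\le\pi+3KT, \label{eq:count}\\
\Lambda(m_t)\le CK^3\Lambda(m_0),\qquad \Lambda(m_t)\le CK^3\ \text{ if }t\ge1, \label{eq:weyl}\\
\Big|\exp\int_s^tm\Big|^2=\frac{y_t}{y_s}\exp\Big(-\Delta\int_s^t\frac1y\Big). \label{eq:prop}
\end{gather}
\end{lemma}

\begin{proof}
Let $Y=(\psi,\chi)$ solve the linear system
\[
\dot\psi=-b\psi+K\chi,\qquad \dot\chi=b\chi-(b^2+z)\psi/K,\qquad Y(0)=(1,-m_0/K).
\]
The quantity $-K\im(\chi\bar\psi)$ starts at $y_0>0$ and has derivative $\Delta|\psi|^2$. Hence $\psi$ never vanishes, and $m=b-K\chi/\psi$ is the solution. It lies in $\HH$, depends holomorphically on $(m_0,z)$, and satisfies
\[
\Lambda(m_t)=\frac{|\psi|^2+|b\psi-K\chi|^2}{y_0+\Delta\int_0^t|\psi|^2}\le\frac{3K^2|Y(t)|^2}{y_0+\Delta\int_0^t|\psi|^2}.
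\]
Since $|\dot Y|\le2K|Y|$, this is at most $CK^2\Lambda(m_0)$ for $t\le1/(10K)$.

For larger $t$, rescale $Y$ so that $|Y(t)|=1$. On $[t-1/(10K),t]$ we have $|Y-Y(t)|<1/4$. Suppose that $|\psi|\le1/40$ throughout this interval. The equation for $\psi$ then gives an increment of modulus at least $\frac1{10}(\frac{39}{40}-\frac14-\frac1{40})>\frac2{40}$, a contradiction. So $|\psi|>1/40$ somewhere, and $|\dot\psi|\le3K$ gives $\int|\psi|^2\ge1/(CK)$. This proves \eqref{eq:weyl}.

Next, $u=m-b+iK$ lies in $\HH$ and $|u|\ge K$, so
\[
\frac d{dt}\arg u=y-K+\im\frac{(b-iK)^2+z}{u}\ge y-3K .
\]
Integration gives \eqref{eq:count}. Finally, \eqref{eq:prop} follows from $\dot y/y=2\re m+\Delta/y$.
\end{proof}

\emph{Bounds for the network.} Let $\omega_t$ and $\tilde\omega_t$ be the oscillations of $w$ and $\tilde w$ on $[\max(t-1,0),t]$, and put $\Omega_t=1+\omega_t+\tilde\omega_t$. Take a subinterval of length $\tau\le1/(1+6|j|)$, and apply \eqref{eq:count} with $b$ the increment of $j\int x+w+\tilde w$. Averaging with $\E$ gives
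\[
\int x\le C(1+\omega_t)+\tfrac12\int x
\]
on that subinterval. Thus $\int x\le C(1+\omega_t)$ on the whole window, where consequently $K\le C\Omega_t$. Lemma~\ref{lem:riccati} and the Cauchy--Schwarz inequality give, for every initial state and all $t\ge1$,
\begin{equation}
\Lambda(m_t)\le C\Omega_t^3,\qquad \Lambda(M_t)\le C(1+\omega_t)^3,\qquad \int_{t-1}^t\frac1y\ge\frac1{C\Omega_t}.
\label{eq:apriori}
\end{equation}
For $t\le1$ we have $\Lambda(m_t)\le C\Omega_t^3\Lambda(m_0)$.

\emph{Existence and uniqueness.} Let $m$ and $m'$ be driven by the same noises and by prescribed continuous rates $x$ and $x'$. Variation of constants and \eqref{eq:prop} give
\begin{equation}
|m_t-m_t'|\le\sup_{[0,t]}\Lambda(m)\,\sup_{[0,t]}\Lambda(m')\Big(|m_0-m_0'|+|j|\int_0^t|x-x'|\Big).
\label{eq:lip}
\end{equation}
By \eqref{eq:weyl} and \eqref{eq:lip}, the map $x\mapsto\E y$ is a contraction of the ball of radius $A$ in $C[0,T]$, for $A$ large and $T\le1/A$ small. The a priori bounds extend the solution to all times. Uniqueness makes $\mu_t$ a Markov process.

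Give $\mathcal X$ the Polish topology of weak convergence together with convergence of all moments of $\Lambda$. Sets on which all these moments are bounded are relatively compact. By \eqref{eq:lip} and Gronwall's lemma the process is Feller, and by \eqref{eq:apriori} its laws for $t\ge1$ are tight. The Krylov--Bogoliubov theorem gives a stationary distribution, and hence an ergodic one, $\Pi$.

\emph{Uniqueness of the stationary state.} We use asymptotic coupling \cite{hms}. Let $m$ solve \eqref{eq:mv} from $\mu_0$. Let $m'$ start from $\mu_0'$ and receive the \emph{same total input} as $m$, and put $x'=\E\im m'$. Then $m'$ solves \eqref{eq:mv} with the common noise $w'=w+j\int(x-x')$. Both $m$ and $m'$ obey \eqref{eq:apriori}, so \eqref{eq:prop} gives
\[
|m_t-m_t'|\le|m_0-m_0'|\Big(\frac{y_ty_t'}{y_0y_0'}\Big)^{1/2}\prod_{1\le n\le t}e^{-1/(C\Omega_n)} .
\]
The $\Omega_n$ are independent and identically distributed, and the prefactor has bounded moments. By H\"older's inequality, the mean square of $m_t-m_t'$ decays exponentially. In particular $\int_0^\infty(x-x')^2<\infty$ almost surely.

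Let $c>0$. Apply Girsanov's theorem up to the time at which this integral reaches $n$, and let $n\to\infty$. This shows that the law of $w'$ on $[0,\infty)$ is absolutely continuous with respect to that of $w$.

Let $f$ be a function on $\mathcal X$ that is Lipschitz for the Wasserstein-1 distance, such as $r$. It is $\Pi$-integrable by \eqref{eq:apriori}. By Birkhoff's theorem we can choose $\mu_0'$ from which the time averages of $f$ converge almost surely to $\int f\,d\Pi$. By absolute continuity they also converge along the solution driven by $w'$. Since $\int_0^\infty\E|m_t-m'_t|\,dt<\infty$, they converge along $\mu_t$ too. As $\mu_0$ and $f$ were arbitrary, $\Pi$ is the only stationary distribution. \qed

\section{Proofs of Theorems \ref{th:gibbs} and \ref{th:inh}}
\emph{Theorem \ref{th:gibbs}(a) and (b).} The function $H$ has compact sublevel sets in $\HH$, and $\varrho=x^{-2}e^{-H/D}$ is integrable. The generator of \eqref{eq:langevin} is $\mathcal L_1$, where
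\[
\mathcal L_\zeta f=\zeta\,\frac{x^2}{\Delta}(H_pf_x-H_xf_p)+\frac D\varrho\,\partial_p(\varrho\,\zeta^2f_p).
\]
Let $\zeta$ be a smooth, compactly supported function of $H$. The first term is antisymmetric in $L^2(\varrho)$, because the field $\zeta e^{-H/D}(H_p,-H_x)$ has zero divergence. The second term is symmetric. The reflection $\iota(x,p)=(x,-p)$ reverses the first term and preserves the second. So the adjoint of $\mathcal L_\zeta$ on $C_c^\infty$ is $\iota\mathcal L_\zeta\iota$.

The semigroup $T_t$ of $\mathcal L_\zeta$ preserves $C_c^\infty$. Differentiating $\int(T_sf)(\iota T_{t-s}\iota g)\varrho$ in $s$ gives
\[
\int g\,(T_tf)\,\varrho=\int f\,(\iota T_t\iota g)\,\varrho .
\]
Solutions do not explode, so this identity persists when the cutoff $\zeta$ is removed. Taking $g\uparrow1$ shows that $\varrho$ is invariant, and Proposition~\ref{pr:erg} identifies it with the stationary state. The same identity and the Markov property give (b).

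\emph{Theorem \ref{th:gibbs}(c).} By the Cameron--Martin formula, the derivative equals $(2D)^{-1}\langle r(t)\int_0^ts\,dw\rangle$. By (b), the process $(x_{t-u},-p_{t-u})$ solves \eqref{eq:langevin} with a Brownian motion $\hat w$ independent of $(x_t,p_t)$. Comparing the two equations over corresponding time intervals gives $dw=d\hat w+2H_p\,du$. The derivative is therefore $D^{-1}\int_0^ts(u)\langle r(t)H_p(u)\rangle du$. It remains to substitute $H_p=-\frac\Delta\pi\frac d{du}(1/r)$. \qed

\emph{Theorem \ref{th:inh}.} Put $x_0=\pi r_0$ and $I=\bar\eta+Jr_0$. Let $U_0$ be the potential \eqref{eq:H} with $(\bar\eta,j)$ replaced by $(I,0)$. In a time-independent state at $c=0$, the variable $m$ solves \eqref{eq:planar} with parameters $(I,0)$ and noise $\tilde w$. By Theorem~\ref{th:gibbs} and uniqueness, such a state exists exactly when
\begin{equation}
\int_0^\infty(x-x_0)\,x^{-3/2}e^{-U_0(x)/D}dx=0 .
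\label{eq:self}
\end{equation}

Set $x=x_0t$ and $h(t)=\ln t+1/t-1$. Then $U-U_0=-\Delta jh+\text{const}$. Hence $\langle r\rangle_1-r_0$ has the sign of $Q(\Delta j/D)$, where
\[
Q(\lambda)=\int_0^\infty(t-1)t^{-3/2}e^{-U_0(x_0t)/D}e^{\lambda h(t)}dt,\qquad Q(0)=0 .
\]
For $s>0$ let $t_-<1<t_+$ be the two solutions of $h(t)=s$. Since $h'=(t-1)/t^2$,
\[
Q(\lambda)=\int_0^\infty e^{\lambda s}\,[q(t_+)-q(t_-)]\,ds,\qquad q(t)=t^{1/2}e^{-U_0(x_0t)/D}.
\]

We show that the bracket changes sign exactly once. The number $\ell=\ln(t_+/t_-)=1/t_--1/t_+$ increases with $s$, and
\[
t_\pm=Se^{\pm\ell/2},\qquad S=\frac{\sinh(\ell/2)}{\ell/2}.
\]
Thus $t_+-t_-=\ell S^2$ and $t_-^{-3}-t_+^{-3}=\ell(\ell^2+3S^{-2})$. With $a=\Delta^2/(12x_0^4)$ we obtain
\[
\frac1\ell\ln\frac{q(t_+)}{q(t_-)}=\frac12+\frac{\Delta I}{Dx_0}-\frac{\Delta x_0}D\,\Psi,\qquad \Psi=S^2-a(\ell^2+3S^{-2}).
\]
The hypothesis $r_0\ge r_c$ says that $a\le1/9$. The series $S=1+\ell^2/24+\cdots$ has positive coefficients, so $d(\ell^2)/dS<24$ for $\ell>0$. By the inequality of arithmetic and geometric means,
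\[
\frac{d\Psi}{dS}>2S+6aS^{-3}-24a\ge6a\,(3S+S^{-3}-4)\ge0 .
\]
So the bracket changes sign at most once, from positive to negative. Because $Q(0)=0$, it does so at some $s_0$. Therefore
\[
Q(\lambda)=\int_0^\infty(e^{\lambda s}-e^{\lambda s_0})\,[q(t_+)-q(t_-)]\,ds
\]
has the sign of $-\lambda$, as claimed.

For sharpness, take any $r_*\in(0,r_c)$ and $J\in(0,J_c)$, and choose $\bar\eta$ so that $r_*$ is the fixed point. Theorem~\ref{th:lin}, whose proof does not use the present theorem, gives $r_0\to r_*$ and $\langle r\rangle_1>r_0$ for small $D$. \qed

\emph{The limits \eqref{eq:lim1} and \eqref{eq:lim2}.} Put $\lambda=\Delta j/D$ and $B(s)=e^{-(\bar\eta s+s^3/12)/D}$. The density of $x$ is proportional to $x^{\lambda-3/2}e^{-\Delta x/D}B(\Delta/x)$, and $B$ is uniformly bounded in both limits.

For \eqref{eq:lim1}, substitute $u=\Delta x/D$ in the first moment and $s=\Delta/x$ in the normalization. Then use $\Delta^\lambda\to1$ and dominated convergence. For \eqref{eq:lim2}, substitute $u=\Delta x/D$ in both integrals. They tend to $\Gamma(\lambda+\frac12)$ and to $\int_0^\infty u^{\lambda-3/2}e^{-u}du$, which is infinite if $\lambda\le\frac12$. So $\langle u\rangle\to\max\{0,\lambda-\frac12\}$, which is \eqref{eq:lim2}.

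\section{Proof of Theorem \ref{th:ldp}}
Put $\theta=cD$. All large deviation principles (LDPs) below have speed $1/\theta$. We use the following standard facts \cite{dz}:
\begin{itemize}
\item The path $w$ satisfies an LDP with rate $\frac14\int\dot w^2$ (Schilder's theorem).
\item An exponentially tight sequence has a subsequence satisfying an LDP with a good rate function, that is, one with compact sublevel sets.
\item On Polish spaces, LDPs with good rate functions pass to independent pairs, to continuous images, and to exponentially equivalent sequences.
\end{itemize}
We identify the rate function by a balance of probability fluxes, an idea taken from Refs.~\cite{fw,puhalskii}.

\emph{Step 1: the population stays close to a single Lorentzian.}

\begin{lemma}\label{lem:collapse}
For all $L,T,\epsilon>0$ there are $n\ge1$ and $\epsilon',D_0>0$ with the following property. Let $D\le D_0$, let $\mu_0\in\mathcal X$, and suppose that $\omega_t\le L$ for $t\le n+T$. Then $\E|m_t-M_t|^2\le\epsilon$ for $t\in[n,n+T]$. Moreover $|m_t-M_t|\le\epsilon$ on this interval whenever $\sup_{[0,n+T]}|\tilde w|\le\epsilon'$.
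\end{lemma}

\begin{proof}
Take copies $m$ and $m'$ that are independent given $w$. Suppose that both private noises are bounded by $\epsilon'\le1$. The difference $u=m-m'-(\tilde w-\tilde w')$ satisfies $\dot u=(m+m')(u+\tilde w-\tilde w')$. By \eqref{eq:prop} and \eqref{eq:apriori}, for $1\le s\le t\le n+T$,
\[
|m_t|+|m_t'|\le C_L,\qquad \Big|\exp\int_s^t(m+m')\Big|\le C_Le^{-\kappa_L(t-s)},
\]
with $C_L,\kappa_L>0$ independent of $n$. Hence $|m_t-m_t'|\le C_L'(e^{-\kappa_Lt}+\epsilon')$. Choose $n$ large and $\epsilon'$ small. The probability that a private noise exceeds $\epsilon'$ tends to zero with $D$, uniformly in $c$, and $\E|m_t|^4$ is bounded by \eqref{eq:apriori}. Averaging over $m'$, and then over $m$, gives both claims.
\end{proof}

Let $\Phi(X,w)$ be the solution of \eqref{eq:planar} that starts at $X\in\HH$. It is global and continuous in $(X,w)$. Averaging \eqref{eq:mv} shows that $M$ solves \eqref{eq:planar} with the additional complex drift $\E(m-M)^2$.

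Under the hypothesis of Lemma~\ref{lem:collapse}, this drift is at most $\epsilon$ on $[n,n+T]$, and $M$ stays in a compact set that depends only on $L$. For small $\epsilon$, Gronwall's lemma keeps $M$ within $C_{L,T}\epsilon$ of the solution of \eqref{eq:planar} started at $M_n$. The hypothesis fails with probability at most $C(n+T)e^{-L^2/(C\theta)}$, and $L$ is arbitrary. By stationarity, $M$ and $\Phi(M_0,w)$ are therefore exponentially equivalent on $[0,T]$.

By \eqref{eq:apriori}, $M_0$ is exponentially tight. Pass to any subsequence along which it satisfies an LDP with a good rate function $\cI$. It suffices to prove that $\cI=H-\min H$. Since $M_0$ is independent of the later increments of $w$, the path $M$ satisfies an LDP. In particular, $(M_0,M_T)$ has the good rate function $\cI(X)+S_T(X,X')$. Here $S_T(X,X')$ is the infimum of $\frac14\int_0^T\dot w^2$ over controls that steer \eqref{eq:planar} from $X$ to $X'$. Stationarity gives
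\begin{equation}
\cI(X')=\min_X\,[\cI(X)+S_T(X,X')].
\label{eq:bellman}
\end{equation}

\emph{Step 2: the control problem.} Along a controlled path, Eq.~\eqref{eq:langevin} gives
\begin{equation}
\dot H=-H_p^2+H_p\dot w\le\dot w^2/4 .
\label{eq:cost}
\end{equation}
Let $F_t$ be the flow with $w=0$. Along its nonconstant orbits $H$ decreases strictly, since $p$ cannot vanish on an interval. By LaSalle's principle, every orbit converges to one of the finitely many fixed points. These are the points with $p=0$ and $U'(x)=0$. The mirrored path $t\mapsto\iota F_{T-t}(X)$ has control $\dot w=2H_p$ and attains equality in \eqref{eq:cost}.

Every smooth positive function $x(t)$ determines $p=\dot x/(2x)$ and a control. Taking $\ln x$ to be a cubic polynomial shows that $S_1$ is finite, and that $S_1(X,X')\to0$ when $X$ and $X'$ tend to the same fixed point. By \eqref{eq:bellman} and lower semicontinuity, $\cI$ is finite everywhere and continuous at fixed points.

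Put $\cG=\cI-H$. Using mirrored paths in \eqref{eq:bellman} and letting $T\to\infty$ gives
\begin{equation}
\cG(X)\le\cG(e)\qquad\text{if }F_t(\iota X)\to e .
\label{eq:up}
\end{equation}

For a lower bound, use \eqref{eq:bellman} to choose $X_0=X,X_1,X_2,\dots$ with $\cI(X_n)=\cI(X_{n+1})+S_1(X_{n+1},X_n)$. These points lie in a compact set, and the costs are summable. Their set of limit points is therefore invariant under $F_1$. Being closed, it contains a fixed point $e'$. By \eqref{eq:cost}, $\cG(X_n)$ is nonincreasing in $n$, so
\begin{equation}
\cG(X)\ge\cG(e'),\qquad \cI(X)\ge\cI(e').
\label{eq:down}
\end{equation}
If a line $x=\hat x$ strictly separates $X$ from $e'$, the connecting paths cross it at an energy of at least $U(\hat x)$. In that case \eqref{eq:cost} also gives
\begin{equation}
\cI(X)\ge\cG(e')+U(\hat x).
\label{eq:cross}
\end{equation}

\emph{Step 3: flux balance.} By \eqref{eq:up} and \eqref{eq:down}, $\cG$ is constant if it takes the same value at all fixed points. With one fixed point there is nothing to prove. Otherwise $U$ has either a minimum and a stationary inflection point, or two minima separated by a maximum.

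Let $e_s$ be the fixed point that is not a minimum, and let $e$ be a minimum. Let $\mathcal W$ be the component of $\{H<H(e_s)\}$ that contains $e$. It is invariant under $\iota$, all its orbits converge to $e$, and $e_s\in\partial\mathcal W$. So \eqref{eq:up} and continuity at $e_s$ give
\begin{equation}
\cG(e_s)\le\cG(e)\qquad\text{for each minimum }e .
\label{eq:half}
\end{equation}

For the converse, take a small $\delta>0$ and put $A=\mathcal W\cap\{H<H(e_s)-\delta\}$. Stationarity gives
\[
\PP(M_0\in A,\ M_1\notin A)=\PP(M_0\notin A,\ M_1\in A).
\]
An orbit of $F_t$ that starts in $\mathcal W$ close to $e_s$ passes from outside $\bar A$ into $A$, and $\cI$ does not increase along it. The right side is therefore at least $\exp[-(\cI(e_s)+o(1))/\theta]$. The LDP upper bound for the left side then yields $X\in\bar A$ and $X'\notin A$ with
\[
\cI(X)+S_1(X,X')\le\cI(e_s).
\]

Every path from $X$ to $X'$ meets the level $H(e_s)-\delta$, so \eqref{eq:cost} gives $\cG(X)\le\cG(e_s)+\delta$. Also $S_1(X,X')>0$, because $F_1(\bar A)\subset A$. Hence $\cI(X)<\cI(e_s)$.

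Consider the fixed point $e'$ associated with this $X$ in Step 2. It is not $e_s$, by \eqref{eq:down}. It is not the other minimum, since \eqref{eq:cross} and \eqref{eq:half} would then give $\cI(X)\ge\cI(e_s)$. So $e'=e$, and $\cG(e)\le\cG(X)\le\cG(e_s)+\delta$. Letting $\delta\to0$ shows that $\cG$ is constant. Since $\min\cI=0$, this proves (a).

\emph{Step 4: lifetimes.} By (a), $\theta\ln\PP(r\gtrless r_s)\to\min U-U(\pi r_\pm)$. It remains to show that $\theta\ln\nu\to-E_s$, where $E_s=U(\pi r_s)-\min U$.

The mean number of passages completed within $[0,T]$ is superadditive in $T$. So $\nu$ exists and is at least $T^{-1}\PP(r(0)<a_-,\ r(T)>a_+)$ for every $T$. Follow a mirrored path from near the low state to near the saddle, cross the saddle at an arbitrarily small cost, and then follow $F_t$ toward the high state. The rate of this path, including $\cI$ at its starting point, is arbitrarily close to $E_s$. Thus $\liminf\theta\ln\nu\ge-E_s$.

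Conversely, every passage meets $r=r_s$. The number of passages that overlap $[0,1]$ is at most $2+\int_0^1|\dot r|\,dt/(a_+-a_-)$. This bound has uniformly bounded moments of all orders, by $\pi|\dot r|\le\Delta+\E|m|^2$ and \eqref{eq:apriori}. H\"older's inequality gives, for every $\gamma\in(0,1)$,
\[
\nu\le C_\gamma\,\PP\big(r(t)=r_s\text{ for some }t\in[0,1]\big)^\gamma .
\]
By (a) and \eqref{eq:cost}, every path in this closed event has rate at least $E_s$. Letting $\gamma\uparrow1$ proves (b). \qed

\section{Proof of Theorem \ref{th:lin}}
Let $m_*=v_*+ix_*=i\sqrt{I_*+i\Delta}$, so that $x_*=\pi r_*$ and $v_*=-\Delta/(2x_*)$. At $I_*$ we have
\[
\pi\phi'=-\im\frac1{2m_*}=\frac{x_*}{2|m_*|^2},\qquad \pi\phi''=-\im\frac1{4m_*^3}.
\]
The hypothesis $U''(x_*)>0$ means that $J\phi'<1$. The variables $\alpha=M-m_*$ and $\beta=m-M$ satisfy exactly
\begin{align}
d\alpha&=(2m_*\alpha+j\im\alpha+\alpha^2+\E\beta^2)\,dt+dw, \label{eq:alpha}\\
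d\beta&=(2m_*\beta+2\alpha\beta+\beta^2-\E\beta^2)\,dt+d\tilde w. \label{eq:beta}
\end{align}
Both linear parts are stable. As real matrices they have trace $4v_*<0$ and determinants $4|m_*|^2(1-J\phi')$ and $4|m_*|^2$.

\emph{Third moments are negligible.} Put $N=|\alpha|+|\beta|$. All moments of $N$ are bounded, by \eqref{eq:apriori}. It\^o's formula gives stationary Lyapunov equations for the second-moment matrices of $\alpha$ and of $\beta$, with errors $O(\langle N^3\rangle)$. By stability,
\[
\langle N^2\rangle\le C\,(D+\langle N^3\rangle).
\]
For each $\epsilon>0$, Theorem~\ref{th:ldp}(a) and Lemma~\ref{lem:collapse} give $\PP(N>2\epsilon)\le e^{-\kappa/D}$ for some $\kappa>0$ and all small $D$, uniformly in $c$. Hence $\langle N^3\rangle\le2\epsilon\langle N^2\rangle+o(D)$. Since $\epsilon$ is arbitrary, $\langle N^2\rangle=O(D)$ and $\langle N^3\rangle=o(D)$.

\emph{Second moments.} Write $\simeq$ for equality up to $o(D)$, uniformly in $c$. Put $\sigma=\langle(\im\alpha)^2\rangle$ and $g=\langle\alpha\im\alpha\rangle$. Stationarity of $\beta^2$, $\alpha^2$, $|\alpha|^2$ and $(\im\alpha)^2$ gives
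\begin{align*}
2m_*\langle\beta^2\rangle+(1-c)D&\simeq0, & 2m_*\langle\alpha^2\rangle+jg+cD&\simeq0,\\
2v_*\langle|\alpha|^2\rangle+j\re g+cD&\simeq0, & \im(m_*g)&\simeq0 .
\end{align*}
The last relation and $\im g=\sigma$ give $g\simeq-\sigma\bar m_*/x_*$. Inserting the second and third relations in $2\sigma=\langle|\alpha|^2\rangle-\re\langle\alpha^2\rangle$ gives $\sigma(2|m_*|^2-jx_*)\simeq cDx_*^3/\Delta$. Adding the first two relations gives $\langle\alpha^2+\beta^2\rangle$. The results are
\[
\sigma\simeq\frac{cD\,x_*^2\,\pi\phi'}{\Delta(1-J\phi')},\qquad
\langle\alpha^2+\beta^2\rangle\simeq-\frac D{2m_*}+\frac{j\sigma\bar m_*}{2x_*m_*}.
\]

\emph{The mean.} Average \eqref{eq:alpha}, divide by $2m_*$ and take imaginary parts. This gives
\[
\pi(1-J\phi')\,(\langle r\rangle_c-r_*)\simeq\frac{D\Delta}{4(I_*^2+\Delta^2)}+\frac{j\sigma\phi''}{2\phi'},
\]
and therefore
\begin{equation}
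\langle r\rangle_c-r_*\simeq\frac{D\Delta}{4\pi(I_*^2+\Delta^2)(1-J\phi')}+cD\,\frac{\pi Jr_*^2\phi''}{2\Delta(1-J\phi')^2}.
\label{eq:full}
\end{equation}

It remains to treat $c=0$. Equation \eqref{eq:self} reads $r_0=\phi_D(\bar\eta+Jr_0)$, where $\phi_D(I)$ is the mean of \eqref{eq:rho} with $(\bar\eta,J)$ replaced by $(I,0)$. Laplace's method gives $\phi_D=\phi+D\phi_1+o(D)$ locally uniformly, with $\phi_1$ continuous. Equation \eqref{eq:full} at $J=0$ identifies $\phi_1(I)=\Delta/[4\pi(I^2+\Delta^2)]$. Since $J\phi'(I_*)<1$, the intermediate value theorem gives solutions $r_0\to r_*$. For any such solutions, $r_0-r_*$ equals the first term on the right of \eqref{eq:full} up to $o(D)$. Subtracting proves \eqref{eq:lin}. \qed

\end{document}
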